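# Near-Optimal Distributionally Robust Nodewise Regression in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Zhou approximate Wasserstein robust nodewise regression within a factor of 2 by a spectral-norm-regularized program. We replace 2 by $1+\varepsilon$, at a cost that exceeds that of ordinary nodewise least squares only by $\varepsilon^{-3/2}$ times logarithmic factors. The result holds for all data and all positive radii, with no assumption on rank or conditioning.

## 1 Introduction

Many high-dimensional data sets consist of groups of variables, each group driven by a few latent factors. Recovering the groups is the task of *variable clustering*. A standard approach regresses every variable on the others and treats the coefficients as edge weights of a similarity graph (Elhamifar and Vidal, 2013). When the number $d$ of variables exceeds the number $n$ of observations, these regressions must be regularized.

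Wang, Xu and Zhou (2022) obtain the regularization from distributionally robust optimization (DRO). They minimize the largest expected regression error over a Wasserstein ball around the empirical distribution. Their main theorem bounds this error within a factor of 2 by a convex surrogate, which they minimize by repeated operations on $d\times d$ matrices.

The factor of 2 can be avoided at a price. Worst-case quadratic losses over Wasserstein balls have exact semidefinite representations (Nguyen et al., 2022, 2023). For nodewise regression, however, the semidefinite program has order $d^2$ variables. The specialized methods developed for related problems are analyzed for a nonsingular nominal covariance matrix, which rules out $d>n$.

We show that near-optimality can be had without that price. Our contributions are as follows.

- We compute coefficients whose worst-case error is within a factor $1+\varepsilon$ of the optimum, using $\widetilde O(\varepsilon^{-3/2})$ matrix multiplications. The dimension and the radius enter this count only through logarithms, and the smallest eigenvalue of the sample covariance does not enter at all. To our knowledge, no earlier method has such a guarantee.
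- We show that a different estimator is necessary. On standardized data, the minimizer of the surrogate can be worse than the optimum by a factor arbitrarily close to 2.

Section 2 states the problem and reviews earlier work. Section 3 gives the main theorem and the algorithm, and Section 4 concludes. All proofs are in Appendix A.

## 2 Robust Nodewise Regression and Its Relaxation

### 2.1 Problem setup

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm.

Let $X\in\mathbb R^{n\times d}$, $d\ge2$, be the data matrix and $\mathbb P_n$ the empirical distribution of its rows. Let $\mathcal D$ be the optimal transport discrepancy with cost $\|u-w\|^2$. For a radius $\delta>0$, define

$$
R(B)=\sup_{\mathbb P:\ \mathcal D(\mathbb P,\mathbb P_n)\le\delta}\mathbb E_{x\sim\mathbb P}\|x-B^\top x\|^2,
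\qquad
R^*=\min_{B\in\mathbb R^{d\times d}:\ \operatorname{diag}(B)=0}R(B).
$$

We call $B$ *feasible* if its diagonal is zero. Put $\kappa=\|X\|^2/(n\delta)$. For standardized data, $\kappa=d/\delta$.

### 2.2 The spectral-norm relaxation

Theorem 1 of Wang, Xu and Zhou (2022) states that

$$
\frac{f(B)}2\le R(B)\le f(B),\qquad
f(B)=\Big(\tfrac1{\sqrt n}\|X-XB\|+\sqrt\delta\,\|I-B\|_2\Big)^2 .
$$

Hence a feasible minimizer $B_f$ of $f$ satisfies

$$
\frac{f(B_f)}2\le R^*\le R(B_f)\le f(B_f). \tag{1}
$$

No sharper analysis of $B_f$ can improve the constant.

**Proposition 1.** *For every $d\ge2$ there are standardized data and a radius for which $B_f$ is unique and*

$$
\frac{R(B_f)}{R^*}\ge\frac{2d^2(d+2)}{(d+1)^3}.
$$

The data in the proof form a single noiseless cluster with $d-1$ factors.

### 2.3 A review of exact methods

For a scalar response, Wasserstein robust least squares is exactly a square-root regularized regression (Blanchet, Kang and Murthy, 2019). Stefansson, Vävinggren and Ribeiro (2026) treat higher Wasserstein orders. For several responses, norm penalties generally give only relaxations (Chen and Paschalidis, 2020).

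Evaluating $R(B)$ for a given $B$ is easy. Duality reduces it to a one-dimensional minimization, which appears in Nguyen et al. (2022) and in the proof of Wang, Xu and Zhou. The resulting formula is jointly convex in $B$ and the multiplier; compare Theorem 2.7 of Nguyen et al. (2023). We claim no novelty for it. The difficulty lies in minimizing over $B$.

Fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. General interior-point methods for the exact formulation work with Newton systems in order $d^2$ unknowns. Even the bound of Huang et al. (2022) is then at least of order $d^{2\omega}$.

For robust mean square error estimation, Shafieezadeh-Abadeh et al. (2018, Theorem 3.3) give a Frank–Wolfe method. With nominal covariance $S$, its error after $k$ steps is

$$
O\Big(\frac{(\sqrt\delta+\sqrt{\operatorname{tr}S})^8}{\lambda_{\min}(S)^3\,k}\Big).
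$$

Nguyen et al. (2023) obtain linear convergence for a related model, again with positive definite nominal covariances. Manoj and Patel (2026) give a fast $(1+\varepsilon)$-approximation for group robust least squares, which has a different ambiguity set.

## 3 From a Factor of 2 to a Factor of $1+\varepsilon$

We count exact real operations: arithmetic, comparisons, square roots, exponentials and logarithms.

**Theorem 1.** *Let $X\in\mathbb R^{n\times d}$, $\delta>0$ and $\varepsilon\in(0,1]$ be arbitrary, and put $L=\log(2d(1+\kappa)/\varepsilon)$. A deterministic algorithm returns a feasible $\widehat B$ and a number $\widehat v$ such that*

$$
\frac{\widehat v}{1+\varepsilon}\le R^*\le R(\widehat B)\le\widehat v .
$$

*It uses $O\big(\varepsilon^{-3/2}L^{9/2}(n+d)d^{\omega-1}\big)$ operations.*

This is (1) with $1+\varepsilon$ in place of 2. Ordinary nodewise regression, computed by forming and inverting $X^\top X$, takes $O((n+d)d^{\omega-1})$ operations. For fixed $\varepsilon$ and $n=O(d)$, Theorem 1 halves the exponent of $d$ in the interior-point bound.

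### 3.1 Reduction to a game over contractions

Let $A=X/\sqrt{n\delta}$, $V=R^*/\delta$, and $\mathcal K=\{K\in\mathbb R^{d\times d}:\|K\|_2\le1\}$. With $\Delta$ ranging over $\mathbb R^{n\times d}$, define

$$
r(K)=\max_{\|\Delta\|\le1}\|(A+\Delta)K\|^2,\qquad
F(K)=\sup_\Delta\big\{\|(A+\Delta)K\|^2-\|\Delta\|^2\big\}.
$$

Then $F(K)\ge\|AK\|^2$ and $r\le1+F$, and $F=\infty$ outside $\mathcal K$. Put $\mu(K)=\min_iK_{ii}$. For $\theta,\beta>0$, let

$$
G(\theta)=\max_{K\in\mathcal K}\{2\theta\mu(K)-F(K)\}\ge0,\qquad
\psi(\beta)=\beta\big(G(\beta^{-1/2})-1\big).
$$

**Lemma 1.**

(a) *For feasible $B$ and $H=I-B$,*

$$
R(B)=\delta\,r(H)=\delta\min_{\gamma>0}\gamma\big(1+F(H/\sqrt\gamma)\big).
$$

(b) *If $2\theta\mu(K)>r(K)$, then $B(K)=I-K\operatorname{diag}(K_{11},\dots,K_{dd})^{-1}$ is feasible and*

$$
R(B(K))\le\frac{\delta\theta^2}{2\theta\mu(K)-r(K)}.
$$

(c) *The function $\psi$ is concave. Its maximum is $1/V$, attained at some $\beta^*\in[(1+\sqrt\kappa)^{-4},1]$. The relative gap $h=1-V\psi$ satisfies*

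$$
h(\beta)\le\big(1-\sqrt{\beta/\beta^*}\big)^2,\qquad
V\beta\big(1+G(\beta^{-1/2})\big)\le9+3h(\beta).
$$

Part (a) is the known duality formula. Parts (b) and (c) reduce the problem to approximating $G(\theta)$ for a few values of $\theta$.

The number $G(\theta)$ is the value of a game with payoff

$$
\Lambda(K;\Delta,p)=2\theta\sum_ip_iK_{ii}-\|(A+\Delta)K\|^2+\|\Delta\|^2 .
$$

The maximizer chooses $K\in\mathcal K$. The minimizer chooses a perturbation $\Delta$ and a probability vector $p$ on the variables. The payoff is concave in $K$. It is convex in $(\Delta,p)$ because $\|\Delta K\|\le\|\Delta\|$.

### 3.2 An algorithm based on the matrix sign function

There are two obstacles. The quadratic form $\|AK\|^2$ may be arbitrarily ill-conditioned, and preconditioning it destroys the simple shape of $\mathcal K$. Also, the payoffs $\theta K_{ii}$ may be far larger than the value of the game. Lemmas 2–4 deal with the first obstacle and Lemma 5 with the second.

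**A spectral step.** Let $\Sigma,W$ be positive semidefinite $d\times d$ matrices. Put $N=\operatorname{diag}(\Sigma,W)$ and define the seminorm

$$
\|K\|_N^2=\operatorname{tr}(K^\top\Sigma K)+\operatorname{tr}(KWK^\top).
$$

Let $\mathcal P$ be the set of symmetric $2d\times2d$ matrices with $0\preceq P\preceq I$, partitioned into $d\times d$ blocks. For $P\in\mathcal P$ we have $2P_{12}\in\mathcal K$, since it is a block of $2P-I$. For $C\in\mathbb R^{d\times d}$, let $P^C$ be the projector onto the positive spectral subspace of

$$
M_C=\begin{pmatrix}-\Sigma&C\\C^\top&W\end{pmatrix}.
$$

It maximizes $\langle M_C,\cdot\rangle$ over $\mathcal P$. Write $\operatorname{gap}_C(P)=\langle M_C,P^C-P\rangle$.

**Lemma 2.** *For every integer $m\ge2$ and every $P\in\mathcal P$,*

$$
\|2P_{12}-2P^C_{12}\|_N^2\le8m\big(\operatorname{gap}_C(P)+4d\,2^{-m}\|N\|_2\big).
$$

Thus one spectral projector acts as a proximal step on $\mathcal K$ in the weighted seminorm, with only a logarithmic loss. The proof compares $|M_C|$ with $N$. Comparisons of this kind are studied in operator theory under the name of domain stability (Grubišić et al., 2013).

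Inserting this step into the estimate-sequence method of Nesterov (2005) gives the following.

**Lemma 3.** *Let $q(K)=\|K\|_N^2-\langle C,K\rangle$ and $\tau\in(0,1]$. One can compute $\widehat K\in\mathcal K$ with*

$$
q(\widehat K)\le q(K)+\tau(1+\|K\|_N^2)\quad\text{for all }K\in\mathcal K
$$

*in $O\big(d^\omega\tau^{-1/2}\log^{3/2}(2d(1+\operatorname{tr}N+\|C\|)/\tau)\big)$ operations.*

A prox-linear iteration (see Drusvyatskiy and Paquette, 2019) extends this to the nonquadratic objective that we need.

**Lemma 4.** *Let $Y\in\mathbb R^{n\times d}$, let $D\succeq0$ be diagonal, and let $\eta\in(0,1/2]$. Put*

$$
g(K)=2\langle D,K\rangle-\max_E\big\{\|(Y+E)K\|^2-2\|E\|^2\big\},\qquad g^*=\max_{\mathcal K}g .
$$

*Then $O(\log(1/\eta))$ calls to Lemma 3 with $\tau=\eta/4$ produce $K\in\mathcal K$ with $g(K)\ge g^*-\eta(1+g^*)$. Each call needs $O(1)$ further matrix products, and its inputs are bounded by a fixed polynomial in $\|Y\|$ and $\operatorname{tr}D$.*

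**Playing the game.** We combine proximal steps in $\Delta$ (Rockafellar, 1976) with multiplicative weights in $p$ (Arora, Hazan and Kale, 2012). Given $\theta>0$ and $\xi\in(0,1]$, set

$$
\eta=\frac{\xi}{100},\qquad
T=\Big\lceil\frac2\xi\big(12+40\log(1+2\theta)+80\log d\big)\Big\rceil .
$$

Start from $\Delta_0=0$ and the uniform vector $p_0$. For $t=0,\dots,T-1$, do the following.

1. Apply Lemma 4 with $Y=A+\Delta_t/2$ and $D=\theta\operatorname{diag}(p_t)$. Change the sign of each column of the output whose diagonal entry is negative, and call the result $K_t$.
2. Set $\Delta_{t+1}=(\Delta_t+AK_tK_t^\top)(2I-K_tK_t^\top)^{-1}$.
3. Set $\sigma_t=1+\Lambda(K_t;\Delta_{t+1},p_t)+\|\Delta_{t+1}-\Delta_t\|^2$.
4. Set $p_{t+1,i}\propto p_{t,i}\exp\big(-\theta(K_t)_{ii}/(40\sigma_t)\big)$.

With $\bar\sigma=T/\sum_t\sigma_t^{-1}$, return

$$
\bar K=\frac{\bar\sigma}T\sum_t\frac{K_t}{\sigma_t},\qquad
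\widehat G=(1-0.9\xi)\bar\sigma-1 .
$$

**Lemma 5.** *With $G=G(\theta)$, the output satisfies*

$$
G-\xi(1+G)\le\widehat G\le G,\qquad
2\theta\mu(\bar K)-r(\bar K)\ge\widehat G-1 .
$$

*Every $\|\Delta_t\|$ is bounded by a fixed polynomial in $d$ and $\theta$.*

The usual analysis of multiplicative weights would make $T$ polynomial in $\theta$. We avoid this because the best-response value is concave in the *squares* of the weights $p_i$. As a result, a round with widely dispersed payoffs lowers a potential by enough to pay for the dispersion.

**Choosing $\theta$.** Put $\xi=\varepsilon/40$. To *query* $\beta$, run the procedure above with $\theta=\beta^{-1/2}$ and record the score $\widehat\psi(\beta)=\beta(\widehat G-1)$.

Start with the interval $[0,1]$. In each round, query its two trisection points and discard the outer third adjacent to the point with the smaller score, breaking ties arbitrarily. Stop after the first round whose interval has length at most $\xi(1+\sqrt\kappa)^{-4}$. Among all queries, take one with the largest score, and output $\widehat B=B(\bar K)$ and $\widehat v=\delta/\widehat\psi(\beta)$. This is the algorithm of Theorem 1.

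## 4 Conclusion

The spectral-norm relaxation can lose a factor arbitrarily close to 2. Any fixed factor above 1 can be achieved at the cost of ordinary nodewise regression, up to logarithms, even when the sample covariance is singular.

Our bound is polynomial in $1/\varepsilon$, so interior-point bounds remain better at very high accuracy. We have not optimized constants, analyzed rounding errors or run experiments. The guarantee concerns the robust regression error, and its effect on cluster recovery remains to be studied.

## Appendix A. Proof of Theorems

Besides Lagrangian duality under Slater's condition, we use three standard results.

- **Transport duality** (Blanchet and Murthy, 2019). For a continuous loss $l\ge0$ and $\delta>0$,
$$
\sup_{\mathcal D(\mathbb P,\mathbb P_n)\le\delta}\mathbb E_{\mathbb P}\,l
=\min_{\gamma\ge0}\Big\{\gamma\delta+\mathbb E_{x\sim\mathbb P_n}\sup_u\big[l(u)-\gamma\|u-x\|^2\big]\Big\}.
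$$
- **Trust-region duality** (Boyd and Vandenberghe, 2004, Appendix B). For any quadratic function $Q$,
$$
\max_{\|u\|\le1}Q(u)=\min_{\gamma\ge0}\sup_u\{Q(u)+\gamma(1-\|u\|^2)\}.
$$
- **The minimax theorem** (Sion, 1958). For a continuous concave-convex function on a product of convex sets, one of them compact, the supremum and the infimum commute.

### A.1 Proof of Lemma 1

(a) In transport duality, write the perturbed observations as the rows of $\sqrt{n\delta}\,(A+\Delta)$. This gives

$$
R(B)=\delta\min_{\gamma\ge0}\Big\{\gamma+\sup_\Delta\big[\|(A+\Delta)H\|^2-\gamma\|\Delta\|^2\big]\Big\},
$$

which equals $\delta r(H)$ by trust-region duality. The supremum is infinite unless $\gamma\ge\|H\|_2^2$, and $\|H\|_2\ge1$ because $H$ has unit diagonal. Factoring out $\gamma$ proves (a).

It also follows that $r(H)\ge\|H\|_2^2$. So $R^*$ is attained, and $1\le V\le r(I)\le(1+\sqrt\kappa)^2$.

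(b) If $\mu(K)>0$, the matrix $H=I-B(K)$ has unit diagonal. It arises by dividing the columns of $K$ by numbers at least $\mu(K)$. Hence

$$
V\le r(H)\le r(K)/\mu(K)^2. \tag{2}
$$

The hypothesis of (b) forces $\mu(K)>0$. Therefore

$$
2\theta\mu(K)-r(K)\le2\theta\mu(K)-r(H)\mu(K)^2\le\theta^2/r(H).
$$

(c) Substituting $H=\sqrt\beta K$ gives

$$
\psi(\beta)=\sup_{H\in\mathbb R^{d\times d}}\inf_\Delta\big\{2\mu(H)-\|(A+\Delta)H\|^2+\beta(\|\Delta\|^2-1)\big\}.
$$

The infimum is jointly concave in $(H,\beta)$, so $\psi$ is concave. Part (b) and $r\le1+F$ give $G(\theta)-1\le\theta^2/V$, that is, $\psi\le1/V$.

Take an optimal $H^*$ and its multiplier $\gamma^*$ from (a). Then $1\le\gamma^*\le V$ and $1+F(H^*/\sqrt{\gamma^*})=V/\gamma^*$. Put $\beta^*=\gamma^*/V^2\in[V^{-2},1]$. Testing $G$ at $H^*/\sqrt{\gamma^*}$ yields

$$
V\psi(\beta)\ge2\sqrt{\beta/\beta^*}-\beta/\beta^* .
$$

This is the first inequality of (c), and it shows that $\psi(\beta^*)=1/V$.

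For $K\in\mathcal K$ put $y=\|AK\|$. Then $F(K)\ge y^2$ and $r(K)\le(y+1)^2$. By (2), $\mu(K)\le(y+1)/\sqrt V$. Maximizing over $y$ gives $G(\theta)\le\theta^2/V+2\theta/\sqrt V$. Therefore

$$
V\psi(\beta)\le1+2\sqrt{V\beta}-V\beta\le3-V\beta/2,
$$

so $V\beta\le4+2h(\beta)$. Finally, $V\beta(1+G(\beta^{-1/2}))=1-h(\beta)+2V\beta\le9+3h(\beta)$. ∎

### A.2 Proof of Lemma 2

Write $M=M_C$, $|M|=(M^2)^{1/2}$, $E=P-P^C$ and $b=\|N\|_2$. We may assume $b>0$.

Let $v$ be an eigenvector of $M$. If its eigenvalue is positive, then $\|Ev\|^2=\|(I-P)v\|^2\le v^\top(I-P)v$. Otherwise $\|Ev\|^2=\|Pv\|^2\le v^\top Pv$. Sum over an orthonormal eigenbasis, with the absolute eigenvalues as weights:

$$
\operatorname{tr}(|M|E^2)\le\operatorname{gap}_C(P). \tag{3}
$$

With $J=\operatorname{diag}(-I,I)$ we have $JM+MJ=2N$. Hence, for every vector $v$,

$$
v^\top Nv=\langle Jv,Mv\rangle\le\|v\|\,\|Mv\|. \tag{4}
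$$

Put $s=2^{2-m}b$ and split $[0,\infty)$ into the $m$ intervals

$$
[0,s],\ (s,2s],\ \dots,\ (b/2,b],\ (b,\infty).
$$

Decompose $v=\sum_{j=1}^mv_j$ along the corresponding spectral subspaces of $|M|$. Each component satisfies

$$
v_j^\top Nv_j\le2v_j^\top|M|v_j+s\|v_j\|^2 .
$$

For the bounded intervals this follows from (4), and for the last one from $N\preceq bI$. By Cauchy–Schwarz, $v^\top Nv\le m\sum_jv_j^\top Nv_j$. Thus $N\preceq m(2|M|+sI)$.

Finally, $(E^2)_{11}\succeq E_{12}E_{12}^\top$ and $(E^2)_{22}\succeq E_{12}^\top E_{12}$, while $\operatorname{tr}E^2\le2d$. With (3), these give

$$
\|2E_{12}\|_N^2\le4\operatorname{tr}(NE^2)\le8m\big(\operatorname{gap}_C(P)+ds\big).\qquad∎
$$

### A.3 Proof of Lemma 3

Let $m\ge2$ be the least integer with $2^m/m\ge128d\operatorname{tr}(N)/\tau$. Put $\zeta=\tau/(32m)$, so that $4d2^{-m}\|N\|_2\le\zeta$. If $P'\in\mathcal P$ has $\operatorname{gap}_{C'}(P')\le\zeta$ for some $C'$, two applications of Lemma 2 give

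$$
\operatorname{gap}_{C'}(P)\ge\frac{\|2P_{12}-2P'_{12}\|_N^2}{16m}-3\zeta
\qquad\text{for all }P\in\mathcal P. \tag{5}
$$

Define $\pi(P)=\operatorname{tr}(\Sigma P_{11})+\operatorname{tr}(W(I-P_{22}))\ge0$. Then

$$
\langle M_{C'},P\rangle=\langle C',2P_{12}\rangle-\pi(P)+\operatorname{tr}W. \tag{6}
$$

Every $K\in\mathcal K$ equals $2P_{12}$ for some $P\in\mathcal P$ with $\pi(P)\le\|K\|_N^2/2$. To see this, use the dilation of Halmos (1950):

$$
2P-I=\begin{pmatrix}-(I-KK^\top)^{1/2}&K\\K^\top&(I-K^\top K)^{1/2}\end{pmatrix}.
$$

This matrix is symmetric and squares to $I$. The bound on $\pi$ follows from $1-\sqrt{1-x}\le x$ on $[0,1]$.

*The iteration.* Put

$$
a_j=\frac j{32m},\qquad s_j=\sum_{i\le j}a_i=\frac{j(j+1)}{64m},\qquad k=\big\lceil\sqrt{32m/\tau}\big\rceil\ge8 .
$$

Start from $P_0=\operatorname{diag}(0,I)$ and $K_0=Q_0=C_0=0$. For $j=1,\dots,k$, set

$$
\widetilde K_j=\frac{s_{j-1}K_{j-1}+a_jQ_{j-1}}{s_j},\qquad C_j=C_{j-1}-a_j\nabla q(\widetilde K_j).
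$$

Find $P_j\in\mathcal P$ with $\operatorname{gap}_{C_j}(P_j)\le\zeta$, and set

$$
Q_j=2(P_j)_{12},\qquad K_j=\frac{s_{j-1}K_{j-1}+a_jQ_j}{s_j}.
$$

Return $\widehat K=K_k\in\mathcal K$.

*Accuracy.* Let $l_j$ be the affine function tangent to $q$ at $\widetilde K_j$, so that $q(K)=l_j(K)+\|K-\widetilde K_j\|_N^2$. Define

$$
\varphi_j(P)=\pi(P)+\sum_{i\le j}a_il_i(2P_{12}),\qquad\varphi_j^*=\min_{\mathcal P}\varphi_j .
$$

By (6), $\varphi_j-\varphi_j^*=\operatorname{gap}_{C_j}$. We claim that $\varphi_j^*\ge s_jq(K_j)-4j\zeta$. For $j=0$ we have $\varphi_0^*=\varphi_0(P_0)=0$. For $j\ge1$, (5) and the induction hypothesis give

$$
\begin{aligned}
\varphi_j^*&\ge\varphi_{j-1}(P_j)+a_jl_j(Q_j)-\zeta\\
&\ge s_{j-1}q(K_{j-1})+a_jl_j(Q_j)+\frac{\|Q_j-Q_{j-1}\|_N^2}{16m}-4j\zeta\\
&\ge s_jl_j(K_j)+s_j\|K_j-\widetilde K_j\|_N^2-4j\zeta .
\end{aligned}
$$

The last line uses $q\ge l_j$, the identity $K_j-\widetilde K_j=(a_j/s_j)(Q_j-Q_{j-1})$, and $s_j\ge16ma_j^2$. This proves the claim.

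Evaluating $\varphi_k$ at the dilation of any $K\in\mathcal K$ gives $\varphi_k^*\le\|K\|_N^2/2+s_kq(K)$. Therefore

$$
q(K_k)-q(K)\le\frac{32m\|K\|_N^2}{k^2}+\frac{256m\zeta}k\le\tau(\|K\|_N^2+1).
$$

*Cost.* We find $P_j$ by the Newton–Schulz iteration (Higham, 2008). Let $M=M_{C_j}$. If $M=0$, any $P_j\in\mathcal P$ will do. Otherwise put $S_0=M/\|M\|$ and $S_{i+1}=S_i(3I-S_i^2)/2$.

The odd map $x\mapsto x(3-x^2)/2$ preserves $[0,1]$, and on that interval

$$
1-\frac{x(3-x^2)}2=(1-x)^2\Big(1+\frac x2\Big)\le(1-x)^{3/2}.
$$

Its iterates $x_i$ from $x\in[0,1]$ thus satisfy $x(1-x_i)\le x\exp(-(3/2)^ix)\le(2/3)^i$. Summing over the eigenvalues shows that $(I+S_i)/2\in\mathcal P$ has gap at most $d\|M\|(2/3)^i$.

So $O(\log(2+d\|M\|/\zeta))$ products suffice for each $j$. Since $\widetilde K_j\in\mathcal K$, the norm $\|M\|$ is polynomially bounded in $d$, $k$, $\operatorname{tr}N$ and $\|C\|$. Multiplying by $k$ gives the stated cost. ∎

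### A.4 Proof of Lemma 4

For a pair $U=(E,Z)$ of $n\times d$ matrices, let $\|U\|^2=\|E\|^2+\|Z\|^2$ and

$$
\Gamma(K;U)=2\langle D,K\rangle-2\langle Z,(Y+E)K\rangle+\|Z\|^2+2\|E\|^2 .
$$

Then $\Gamma$ is affine in $K$, and $g(K)=\min_U\Gamma(K;U)$. For $K\in\mathcal K$ we have $|\langle Z,EK\rangle|\le\|Z\|\|E\|$. Since $(3\pm\sqrt5)/2\in[1/3,3]$, the part of $\Gamma$ that is quadratic in $U$ satisfies

$$
\tfrac13\|U\|^2\le\|Z\|^2+2\|E\|^2-2\langle Z,EK\rangle\le3\|U\|^2. \tag{7}
$$

By the minimax theorem and coercivity, $\Gamma$ has a saddle point $(K^*,U^*)$. It satisfies $Z^*=(Y+E^*)K^*$ and $\|U^*\|^2\le\Gamma(0;U^*)\le g^*$. Put $s=1+g^*$, and note that $s\le1+2\operatorname{tr}D$.

Start from $U_0=0$. Given $U_j=(E_j,Z_j)$, define

$$
g_j(K)=\Gamma(K;U_j)-\tfrac1{12}\|\nabla_U\Gamma(K;U_j)\|^2 .
$$

By the upper bound in (7), $g_j(K)\ge\Gamma\big(K;U_j-\frac16\nabla_U\Gamma(K;U_j)\big)\ge g(K)$ on $\mathcal K$. Up to a constant, $-g_j$ is the quadratic of Lemma 3 with

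$$
\Sigma=\tfrac13(Y+E_j)^\top(Y+E_j),\qquad W=\tfrac13Z_j^\top Z_j,\qquad C=2D-\tfrac43Y^\top Z_j .
$$

Let $K_j$ be the output of Lemma 3 with $\tau=\eta/4$, and set $U_{j+1}=U_j-\frac16\nabla_U\Gamma(K_j;U_j)$. The lower bound in (7) and completing the square give, for every $U$,

$$
\Gamma(K_j;U)\ge g_j(K_j)+3\|U-U_{j+1}\|^2-\tfrac83\|U-U_j\|^2. \tag{8}
$$

We show by induction that $\|U_j-U^*\|^2\le s$. This holds for $j=0$. If it holds for $j$, then in the seminorm of the $j$th call,

$$
\|K^*\|_N^2\le\frac{(\|Z^*\|+\|E_j-E^*\|)^2+(\|Z^*\|+\|Z_j-Z^*\|)^2}3\le\frac{4g^*+2s}3 .
$$

So $1+\|K^*\|_N^2\le2s$, and Lemma 3 gives

$$
g_j(K_j)\ge g_j(K^*)-2\tau s\ge g^*-\eta s/2. \tag{9}
$$

Take $U=U^*$ in (8) and use $\Gamma(K_j;U^*)\le g^*$. This yields $3\|U_{j+1}-U^*\|^2\le\frac83s+\frac12\eta s\le3s$, which completes the induction. In particular $\|U_j\|^2\le4s$ for all $j$, which bounds the inputs of every call.

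Let $J$ be the least integer with $(9/8)^{J-1}\ge43/\eta$. Take weights $w_j\propto(9/8)^j$, $0\le j<J$, summing to one, and return $K=\sum_jw_jK_j$. Averaging (8) and (9), the distance terms telescope:

$$
\Gamma(K;U)\ge g^*-\tfrac12\eta s+3w_{J-1}\|U-U_J\|^2-\tfrac83w_0\|U\|^2 .
$$

We have $\|U\|^2\le2\|U-U_J\|^2+8s$, as well as $w_{J-1}\ge43w_0$ and $w_0\le\eta/43$. The right side is therefore at least $g^*-\frac12\eta s-\frac{64}3w_0s\ge g^*-\eta s$. Minimizing over $U$ finishes the proof. ∎

### A.5 Proof of Lemma 5

*Step 1: a potential.* For $p\in\mathbb R^d_+$ let $\Phi(\Delta,p)=\max_{K\in\mathcal K}\Lambda(K;\Delta,p)$. Taking $K=0$ shows that $\Phi(\Delta,p)\ge\|\Delta\|^2$. By the minimax theorem, $G$ is the minimum of $\Phi$ over all $\Delta$ and all probability vectors $p$. A minimizer $(\Delta^\circ,p^\circ)$ exists, and $\|\Delta^\circ\|^2\le G$.

Define

$$
\ell_t(K)=\min_\Delta\{\Lambda(K;\Delta,p_t)+\|\Delta-\Delta_t\|^2\},
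$$

$$
m_t=1+\max_{\mathcal K}\ell_t=1+\min_\Delta\{\Phi(\Delta,p_t)+\|\Delta-\Delta_t\|^2\}. \tag{10}
$$

The last equality is again the minimax theorem. The substitution $\Delta=E+\Delta_t/2$ shows that $\ell_t=g+\|\Delta_t\|^2/2$, where $g$ is the function in step 1 of the algorithm. Consequently,

$$
m_t\ge1+G,\qquad\|\Delta_t\|^2\le2m_t,\qquad m_0\le1+2\theta. \tag{11}
$$

The sign changes keep the matrix in $\mathcal K$ and do not decrease $g$. The first-order condition shows that $\Delta_{t+1}$ is the minimizer defining $\ell_t(K_t)$. Hence $\sigma_t=1+\ell_t(K_t)$, and Lemma 4 gives

$$
m_t/2\le(1-\eta)m_t\le\sigma_t\le m_t. \tag{12}
$$

Since $\Lambda$ is convex in $\Delta$, every $\Delta$ satisfies

$$
1+\Lambda(K_t;\Delta,p_t)+\|\Delta-\Delta_t\|^2\ge\sigma_t+\|\Delta-\Delta_{t+1}\|^2. \tag{13}
$$

*Step 2: the weight update.* Fix $t$. Write $\mathbb E$ for the average over $i$ with weights $p_{t,i}$, and put

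$$
z_i=\theta(K_t)_{ii}\ge0,\qquad\alpha=\frac1{40\sigma_t},\qquad
a_t=\mathbb Ez,\qquad b_t=-\frac1\alpha\log\mathbb Ee^{-\alpha z}.
$$

By Jensen's inequality, $0\le b_t\le a_t$. Comparing the payoffs of $K_t/2$ and $K_t$ gives

$$
m_t-1\ge\ell_t(K_t/2)\ge\frac{a_t}2+\frac{\ell_t(K_t)}4\ge\frac{a_t}2-\frac14 .
$$

Thus $a_t\le2m_t\le4\sigma_t$ and $\alpha b_t\le0.1$.

Let $u_i=\alpha(z_i-b_t)$ and $\rho_i=e^{-u_i}$. Then $p_{t+1,i}=\rho_ip_{t,i}$, $\mathbb E\rho=1$, and $\rho_i\le e^{0.1}<1.11$. Put $w_i=\sqrt{2-\rho_i^2}-1$. We claim that

$$
\mathbb E[zw]\ge(a_t-b_t)/8. \tag{14}
$$

Pointwise we have $u(1-\rho)\ge0$ and $|1-\rho|\le1.11|u|$. Therefore

$$
uw=u(1-\rho)\frac{1+\rho}{1+\sqrt{2-\rho^2}}\ge0.4\,u(1-\rho),
$$

$$
0\le1-\rho-w=\frac{2(1-\rho)^2}{2-\rho+\sqrt{2-\rho^2}}\le2.22\,u(1-\rho).
$$

Also $u(1-\rho)\ge u+\rho-1$, because $1+u\le e^u$. Using $\mathbb E\rho=1$ twice,

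$$
\alpha\,\mathbb E[zw]=\mathbb E\big[uw-\alpha b_t(1-\rho-w)\big]\ge\tfrac18\mathbb E[u(1-\rho)]\ge\tfrac18\mathbb Eu=\tfrac\alpha8(a_t-b_t).
$$

This proves (14).

*Step 3: dispersion lowers the potential.* Let $\Delta^*$ attain the minimum in (10), and put $e=\Phi(\Delta^*,p_t)-\Lambda(K_t;\Delta^*,p_t)$. By (12) and (13),

$$
e+\|\Delta^*-\Delta_{t+1}\|^2\le\eta m_t. \tag{15}
$$

Let $S=(A+\Delta^*)^\top(A+\Delta^*)$. The constraint $KK^\top\preceq I$ is convex and strictly feasible at $K=0$. Dualizing it gives

$$
\Phi(\Delta^*,p)=\|\Delta^*\|^2+\inf_{\Omega\succ0}\Big\{\operatorname{tr}\Omega+\theta^2\sum_ip_i^2\,[(S+\Omega)^{-1}]_{ii}\Big\}.
$$

Positive definite multipliers suffice, because adding $cI$ to $\Omega\succeq0$ raises the dual function by at most $cd$. Hence $\Phi(\Delta^*,p)$ is a concave function of $(p_1^2,\dots,p_d^2)$.

Put $p'_i=(1+w_i)p_{t,i}$. Then $p_{t+1,i}^2+(p_i')^2=2p_{t,i}^2$, so

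$$
\Phi(\Delta^*,p_{t+1})\le2\Phi(\Delta^*,p_t)-\Phi(\Delta^*,p').
$$

On the other hand,

$$
\Phi(\Delta^*,p')\ge\Lambda(K_t;\Delta^*,p')=\Phi(\Delta^*,p_t)-e+2\mathbb E[zw].
$$

Since $\Phi(\Delta^*,p_t)\le m_t-1$, we get $\Phi(\Delta^*,p_{t+1})\le m_t-1+e-2\mathbb E[zw]$. Now test the minimum defining $m_{t+1}$ at $\Delta^*$, and apply (14) and (15):

$$
m_{t+1}\le(1+\eta)m_t-(a_t-b_t)/4. \tag{16}
$$

In particular $m_t\le(1+2\theta)e^{\eta T}$. By (11) and the choice of $T$, this proves the polynomial bound on $\|\Delta_t\|$.

Put $\lambda_t=\eta+\log(m_t/m_{t+1})$ and $\Theta=\eta T+\log(1+2\theta)$. From (11), (12), (16) and $1-x\le-\log x$,

$$
0\le\frac{a_t-b_t}{\sigma_t}\le8\lambda_t,\qquad\sum_{t<T}\lambda_t\le\Theta. \tag{17}
$$

*Step 4: summation.* Fix a coordinate vector $\mathbf e_i$ and a matrix $\Delta$ with $\|\Delta\|^2\le1+G$. Put $d_t=\|\Delta-\Delta_t\|^2$. By (11) and (12), $d_t\le6m_t\le12\sigma_t$ for $t<T$.

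We have $\Lambda(K_t;\Delta,\mathbf e_i)=\Lambda(K_t;\Delta,p_t)+2(z_i-a_t)$ and $z_i-b_t=40\sigma_t\log(p_{t,i}/p_{t+1,i})$. So (13) and (17) give

$$
\frac{1+\Lambda(K_t;\Delta,\mathbf e_i)}{\sigma_t}\ge1-\frac{d_t-d_{t+1}}{\sigma_t}-16\lambda_t+80\log\frac{p_{t,i}}{p_{t+1,i}}. \tag{18}
$$

For $t\ge1$, (12) implies

$$
1-\frac{\sigma_t}{\sigma_{t-1}}\le-\log(1-\eta)+\log\frac{m_{t-1}}{m_t}\le\eta+\lambda_{t-1},
$$

and the right side is nonnegative. Summation by parts therefore gives

$$
\sum_{t<T}\frac{d_t-d_{t+1}}{\sigma_t}\le\frac{d_0}{\sigma_0}+\sum_{t=1}^{T-1}\frac{d_t}{\sigma_t}\Big(1-\frac{\sigma_t}{\sigma_{t-1}}\Big)\le12+24\Theta .
$$

Also $\sum_t\log(p_{t,i}/p_{t+1,i})\ge-\log d$. Hence the right sides of (18) sum to at least

$$
T-12-40\Theta-80\log d\ge(1-0.9\xi)T .
$$

Multiply by $\bar\sigma/T$ and use the concavity of $\Lambda$ in $K$:

$$
\Lambda(\bar K;\Delta,\mathbf e_i)\ge\widehat G\qquad\text{for all }i\text{ and all }\Delta\text{ with }\|\Delta\|^2\le1+G. \tag{19}
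$$

Taking $\Delta=\Delta^\circ$ and averaging over $p^\circ$ gives $\widehat G\le G$. By (11) and (12), $\bar\sigma\ge(1-\eta)(1+G)$, so $1+\widehat G\ge(1-\xi)(1+G)$. Finally, choose $i$ attaining $\mu(\bar K)$ and $\Delta$ attaining $r(\bar K)$ in (19). Since $\|\Delta\|\le1$, we obtain $2\theta\mu(\bar K)-r(\bar K)\ge\widehat G-1$. ∎

### A.6 Proof of Theorem 1

For each query put $\widehat h=1-V\widehat\psi$. Lemma 5 and Lemma 1(c) give

$$
h\le\widehat h\le h+\xi(9+3h). \tag{20}
$$

We first show that some query $\beta$ has $h(\beta)\le10\xi$. If $\beta^*$ lies in the interval of the last round, then both queries of that round satisfy $|\beta-\beta^*|\le\xi\beta^*$. Lemma 1(c) then gives $h(\beta)\le\xi^2$.

Otherwise $\beta^*$ was discarded in some round. Let $\beta$ be the query of that round nearer to $\beta^*$, and let $\beta'$ be the other one. Then $\beta$ lies between $\beta^*$ and $\beta'$, and $|\beta'-\beta^*|\ge2|\beta-\beta^*|$. The function $h$ is convex and nonnegative, and it vanishes at $\beta^*$. Together with the discarding rule and (20), this gives

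$$
2h(\beta)\le h(\beta')\le\widehat h(\beta')\le\widehat h(\beta)\le h(\beta)+\xi(9+3h(\beta)).
$$

As $\xi\le1/40$, we again have $h(\beta)\le10\xi$.

By (20), the best query has $\widehat h\le20\xi=\varepsilon/2$. Its score is therefore positive, and

$$
\widehat v=\frac\delta{\widehat\psi}\le\frac{R^*}{1-\varepsilon/2}\le(1+\varepsilon)R^*.
$$

For this query, Lemma 5 gives $2\theta\mu(\bar K)-r(\bar K)\ge\widehat G-1=\theta^2\widehat\psi>0$. By Lemma 1(b), $\widehat B$ is feasible and $R(\widehat B)\le\widehat v$.

It remains to count operations. There are $O(L)$ queries. Each is at least one third of the length of its interval, so $0\le\log\theta=O(L)$. Each query thus runs $T=O(L/\varepsilon)$ iterations, and each iteration makes $O(L)$ calls to Lemma 3 with $\tau$ of order $\varepsilon$.

By Lemmas 4 and 5, the inputs to these calls have norm $e^{O(L)}$. Each call therefore costs $O(\varepsilon^{-1/2}L^{3/2}d^\omega)$. The remaining work per call or iteration consists of $O(1)$ matrix products and at most one positive definite inversion, which cost $O((n+d)d^{\omega-1})$. Multiplying these bounds proves the theorem. ∎

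### A.7 Proof of Proposition 1

Let $\mathbf 1$ be the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^\top/d$, and $\delta=1/d$. Take the $n=2d$ observations $\pm\frac d{\sqrt{d-1}}\Pi\mathbf e_i$. They have mean zero and covariance $\frac d{d-1}\Pi$, whose diagonal entries equal 1.

For feasible $B$ put $H=I-B$ and $y=\|XH\|/\sqrt n=\sqrt{d/(d-1)}\,\|\Pi H\|$. By Cauchy–Schwarz,

$$
d=\operatorname{tr}H=\langle\Pi,\Pi H\rangle+\frac{\mathbf 1^\top H\mathbf 1}d\le\frac{d-1}{\sqrt d}\,y+\|H\|_2 .
$$

Hence $\sqrt{f(B)}=y+\|H\|_2/\sqrt d\ge\sqrt d+y/d$. The only matrix with unit diagonal and $y=0$ is $H=\mathbf 1\mathbf 1^\top$, and it has $f=d$. So it is the unique minimizer, and $R(B_f)\ge\delta\|H\|_2^2=d$.

Now take $H=(I+\mathbf 1\mathbf 1^\top)/2$, $\gamma=(d+1)^2/4$ and $K=H/\sqrt\gamma$. Then $KK^\top=(I-\Pi)+\Pi/(d+1)^2$. Since $A=A\Pi$ and $\|A\|^2=d^2$,

$$
F(K)=\sup_\Delta\Big\{\frac{\|A+\Delta\Pi\|^2}{(d+1)^2}-\|\Delta\Pi\|^2\Big\}=\frac{\|A\|^2}{(d+1)^2-1}=\frac d{d+2}.
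$$

Lemma 1(a) gives

$$
R^*\le\delta\gamma(1+F(K))=\frac{(d+1)^3}{2d(d+2)}.
$$

Dividing the two bounds proves the proposition. ∎
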